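\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=72pt]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\bN}{\mathbb{N}}
\newcommand*{\bR}{\mathbb{R}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\scap}[2]{B_{\cS}(#1, #2)}
\DeclareMathOperator{\dom}{dom}
\renewcommand*{\geq}{\geqslant}
\renewcommand*{\leq}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
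\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{nosep,label=(\alph*)}

\title{On the degeneracy of Onsager--Machlup functionals on the Hilbert sphere: sharp thresholds for projected convex perturbations of a Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{Abstract.}
Let $\gamma$ be a centred, non-degenerate Gaussian measure on an infinite-dimensional separable Hilbert space.
Lambley, Sullivan, and Taylor proved that the Onsager--Machlup functional of its radial projection onto the unit sphere is finite only on a finite-dimensional subsphere, and asked whether other projected measures behave alike.
We determine how far this degeneracy extends among the log-concave measures $e^{-V}\gamma$ with $V$ convex and continuous.
If $V$ grows at most quadratically, then any exhaustive Onsager--Machlup functional of the projection is finite only on a set of finite box dimension.
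This fails for every faster growth bound: the functional can then be finite on a dense set.
Without a growth bound, every proper function whose sublevel sets are compact in the Cameron--Martin space occurs as such a functional.
The squared Cameron--Martin norm itself never occurs for finite $V$, but it is obtained by conditioning $\gamma$ to a centred ball before projecting.

\smallskip\noindent\textbf{Keywords.}
Angular central Gaussian measure $\bullet$ log-concave measure $\bullet$ maximum a posteriori estimation $\bullet$ Onsager--Machlup functional

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.}
28C20 $\bullet$ 60B11 $\bullet$ 60G15 $\bullet$ 62F15
\end{abstract}

\section{Introduction}

On a space with no Lebesgue measure, the relative likelihood of two points is measured by comparing the masses of small balls around them, and the Onsager--Machlup (OM) functional records the outcome.
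For a Gaussian prior it is half the squared Cameron--Martin norm, which is why maximum a posteriori (MAP) estimation amounts to Tikhonov regularisation \citep{DLSV,Lambley}.
\citet{LST} discovered that this link breaks when the Gaussian measure $\gamma$ is projected radially onto the unit sphere $\cS$ of an infinite-dimensional Hilbert space.
The OM functional of the resulting angular central Gaussian (ACG) measure is finite only at the leading eigenvectors of the covariance, so no continuous likelihood can move a MAP estimator off a fixed finite-dimensional set.
In their Section~5 they ask whether the projections of other measures are degenerate too.

This article answers that question for the measures $e^{-V}\gamma$ with $V$ convex and continuous.
The main result, Theorem~\ref{thm:threshold}, locates the threshold at quadratic growth of $V$.
Up to that rate, MAP estimators remain confined to a finite-dimensional set, and we bound its largest possible dimension from above and below.
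For any faster rate, we construct a $V$ whose projection has an OM functional that is finite on a dense subset of $\cS$.
The same construction allows the OM functional to be prescribed (Theorem~\ref{thm:realisation}), subject to a compactness condition in the Cameron--Martin space.
Theorem~\ref{thm:Tikhonov} gives a matching lower bound for quadratic penalties that are diagonal in the eigenbasis of the covariance.
In particular, no finite convex $V$ restores the Cameron--Martin penalty, although conditioning $\gamma$ to a centred ball does.

The closest earlier work is that of \citet{LST}, which is the case $V = 0$.
The other computations of OM functionals for log-concave priors known to us, such as those for Besov measures \citep{AKLS}, concern linear spaces and rest on translations.
Here rotations take their place.

Section~\ref{sec:notation} fixes terminology, and Section~\ref{sec:main} contains the results and their proofs, beginning with the conditioned Gaussian as a model case.
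Section~\ref{sec:discussion} draws the consequences for MAP estimation, and Section~\ref{sec:future} lists open questions.

\section{Notation and background}
\label{sec:notation}

\subsection{General notation}

Throughout, $\cH$ is a real, separable, infinite-dimensional Hilbert space, $\cS$ is its unit sphere with the angular metric, and $B_R \defeq \{x \in \cH \mid \norm{x} < R\}$ for $0 < R \leq \infty$.
The open cap of centre $v$ and radius $\theta$ is $\scap{v}{\theta}$, and $K(v,\theta) \defeq \bigcup_{t>0} t\scap{v}{\theta}$ is the cone over it.
We always take $0 < \theta < \pi/2$, so that this cone is convex.
For a finite measure $\mu$ on $\cH$, the \emph{radial profile} of the cone is the measure
\[
	\mu^{v,\theta}(D) \defeq \mu\bigl(\{x \in K(v,\theta) \mid \norm{x} \in D\}\bigr), \qquad D \subseteq (0,\infty) \text{ Borel}.
\]
The letter $c$ denotes a finite constant that may change from line to line.

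\subsection{Gaussian measures}

We fix a centred Gaussian measure $\gamma$ with positive-definite, trace-class covariance $C$, eigenvalues $\lambda_1 \geq \lambda_2 \geq \dots$, and orthonormal eigenbasis $(\psi_n)$.
The Cameron--Martin space $H_C$ consists of those $x$ for which $\norm{x}_C^2 \defeq \sum_n \lambda_n^{-1}\ip{x}{\psi_n}^2$ is finite.
A vector is \emph{finitely supported} if it lies in the span of finitely many $\psi_n$.
For $\kappa \geq \lambda_1^{-1}$, put
\[
	N(\kappa) \defeq \#\{n \mid \lambda_n^{-1} \leq \kappa\}, \qquad L_\kappa \defeq \operatorname{span}\{\psi_1,\dots,\psi_{N(\kappa)}\},
\]
so that $L \defeq L_{1/\lambda_1}$ is the leading eigenspace.
Let $P_\kappa$ and $P_\kappa^\perp$ be the orthogonal projections onto $L_\kappa$ and $L_\kappa^\perp$, and let $\alpha_\kappa(v) \defeq \arccos\norm{P_\kappa v}$ be the angle between $v \in \cS$ and $L_\kappa$.
Define a finite-rank operator and a quadratic form by
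\[
	G_\kappa \psi_n \defeq (\kappa - \lambda_n^{-1})_+ \psi_n, \qquad
	q_\kappa(x) \defeq \kappa\norm{x}^2 - \ip{G_\kappa x}{x} = \sum_n \min\{\kappa,\lambda_n^{-1}\}\ip{x}{\psi_n}^2 .
\]
Then $q_\kappa \uparrow \norm{\cdot}_C^2$ as $\kappa \to \infty$.
The measure $e^{-\ip{G_\kappa x}{x}/2}\gamma(\rd x)$ is a multiple of the centred Gaussian measure with eigenvalues $\min\{\lambda_n,\kappa^{-1}\}$, whose leading eigenspace is $L_\kappa$.

We use Anderson's inequality, by which no translate of a centred ball has larger mass than the ball itself under a centred Gaussian measure, and the log-concavity of Gaussian measures \citep[Theorems~2.8.10 and~4.2.2]{Bogachev}.
By the latter, the function
\[
	F(r) \defeq \gamma\Bigl(\Bigl\{x \Bigm| \sum\nolimits_{n \geq 2}\ip{x}{\psi_n}^2 < r^2\Bigr\}\Bigr) > 0, \qquad r > 0,
\]
is log-concave.
It is also rapidly varying \citep[Lemma~3.6]{LST}:
\begin{equation}
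	\label{eq:rapid}
	\lim_{r \to 0} F(sr)/F(r) = 0 \quad\text{for } 0 < s < 1.
\end{equation}
Indeed, rescaling the coordinates $2,\dots,n+1$ gives $F(sr) \leq s^n e^{r^2/(2\lambda_{n+1})}F(r)$ for every $n$.

\subsection{Onsager--Machlup functionals and modes}

Let $\nu$ be a probability measure on $\cS$ with full support.
A function $J \colon \cS \to \bR \cup \{+\infty\}$ with $\dom J \defeq \{J < \infty\} \neq \varnothing$ is an \emph{exhaustive OM functional} for $\nu$ if
\[
	\lim_{\theta \to 0} \frac{\nu(\scap{v}{\theta})}{\nu(\scap{u}{\theta})} = e^{J(u) - J(v)} \quad\text{for all } u \in \dom J \text{ and } v \in \cS.
\]
A point $u$ is a \emph{weak mode} if the upper limit of this ratio is at most $1$ for every $v$.
It is a \emph{strong mode} if $\nu(\scap{u}{\theta})/\sup_v \nu(\scap{v}{\theta}) \to 1$; see \citet{KLS} for a comparison of such notions.
For continuous $\Phi \colon \cS \to \bR$ with $e^{-\Phi}$ integrable, the modes of the posterior $\nu^\Phi \propto e^{-\Phi}\nu$ are called \emph{MAP estimators}.

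To measure degeneracy without assuming that an OM functional exists, we use the set of \emph{dominant points}
\[
	E(\nu) \defeq \Bigl\{u \in \cS \Bigm| \limsup_{\theta \to 0} \frac{\nu(\scap{v}{\theta})}{\nu(\scap{u}{\theta})} < \infty \text{ for all } v \in \cS\Bigr\}.
\]
It contains all weak MAP estimators for all continuous $\Phi$, and it equals $\dom J$ if $J$ is an exhaustive OM functional.
Our examples will have the following property.

\begin{definition}
	A \emph{penalty} is a function $J \colon \cS \to [0,\infty]$ with compact sublevel sets and $\dom J \neq \varnothing$.
	We set $J = +\infty$ on $\cH \setminus \cS$.
	The measure $\nu$ \emph{realises} $J$ if, for some function $M(\theta) > 0$,
	\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
		\item\label{R1} $\liminf_{\theta \to 0} \nu(\scap{v}{\theta})/M(\theta) \geq e^{-J(v)}$ for all $v \in \cS$;
		\item\label{R2} $\limsup_{j} \nu(\scap{v_j}{\theta_j})/M(\theta_j) \leq e^{-J(v)}$ whenever $\theta_j \to 0$ and $v_j \in \cS$ converges weakly to $v \in \cH$.
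	\end{enumerate}
\end{definition}

Taking constant sequences shows that $J$ is then an exhaustive OM functional for $\nu$.
Recall that a weakly convergent sequence in $\cS$ converges in norm if its limit lies in $\cS$.

\subsection{Projected convex perturbations}

\begin{definition}
	A \emph{convex perturbation of radius $R \in (0,\infty]$} is a function $V$ that is finite, convex, and continuous on $B_R$, and equal to $+\infty$ elsewhere.
	We put $\mu_V \defeq e^{-V}\gamma$, and let $\nu_V$ be the image of $\mu_V/\mu_V(\cH)$ under $x \mapsto x/\norm{x}$.
\end{definition}

Such a $V$ has a subgradient at the origin, so $V(x) \geq -c(1 + \norm{x})$ and $\mu_V$ is finite.
Every $\nu_V$ has full support.
The measure $\nu_0$ is the ACG measure, whose use as a prior is described by \citet{LRSS}.
In this notation, Theorem~3.1 of \citet{LST} gives $E(\nu_0) = \cS \cap L$.

\section{Main results}
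\label{sec:main}

\begin{theorem}[Growth threshold]
	\label{thm:threshold}
	Consider convex perturbations $V$ of infinite radius.
	\begin{enumerate}
		\item Suppose that $a \defeq \limsup_{\norm{x} \to \infty} 2V(x)/\norm{x}^2$ is finite, and put $\beta \defeq \lambda_1^{-1} + a$.
		Then $\norm{v}_C^2 \leq \beta$ on $E(\nu_V)$, and $E(\nu_V)$ has upper box dimension at most $N(8\beta)$.
		In particular, $E(\nu_V) \subseteq \cS \cap L$ if $a = 0$.
		\item For each $a \geq 0$ there is such a $V$ for which $E(\nu_V)$ is a sphere of dimension $N(\beta) - 1$.
		\item Let $\omega \colon [0,\infty) \to [0,\infty)$ tend to infinity, and let $J$ be a penalty that is finite only at finitely supported vectors.
		Then $\nu_V$ realises $J$ for some $V$ with $0 \leq V(x) \leq \omega(\norm{x})\norm{x}^2$.
		In particular, $E(\nu_V)$ can be dense in $\cS$ under this growth bound.
	\end{enumerate}
\end{theorem}

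\begin{theorem}[Prescribed OM functionals]
	\label{thm:realisation}
	Let $J$ be a penalty.
	\begin{enumerate}
		\item If $\dom J \subseteq H_C$ and $0 < R < \infty$, then $\nu_V$ realises $J$ for some convex perturbation $V$ of radius $R$.
		\item If $\dom J$ is covered by countably many compact subsets of $(H_C,\norm{\cdot}_C)$, then $\nu_V$ realises $J$ for some convex perturbation $V$ of infinite radius.
		Given $\varepsilon > 0$, one can also arrange that $0 < \rd\nu_V/\rd\nu_0 \leq 1 + \varepsilon$.
	\end{enumerate}
\end{theorem}

\begin{theorem}[Quadratic penalties]
	\label{thm:Tikhonov}
	Let $0 < w_n \to \infty$, let $J_w(v) \defeq \frac12\sum_n w_n\ip{v}{\psi_n}^2$ on $\cS$, and let $R \in (0,\infty]$.
	The following are equivalent:
	\begin{enumerate}
		\item $\nu_V$ realises $J_w$ for some convex perturbation $V$ of radius $R$;
		\item $\dom J_w \subseteq E(\nu_V)$ for some convex perturbation $V$ of radius $R$;
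		\item either $R < \infty$ and $\liminf_n w_n\lambda_n > 0$, or $R = \infty$ and $w_n\lambda_n \to \infty$.
	\end{enumerate}
\end{theorem}

\begin{remark}
	Theorem~\ref{thm:threshold}(a) does not assert that an OM functional exists.
	If $\lambda_n \asymp n^{-s}$, then parts (a) and (b) show that the largest possible dimension is of exact order $a^{1/s}$ as $a \to \infty$.
	Taking $w_n = \lambda_n^{-1}$ in Theorem~\ref{thm:Tikhonov} shows that $E(\nu_V)$ never contains all of $\cS \cap H_C$ when $R = \infty$.
\end{remark}

\subsection{Cone estimates and a model calculation}

All three theorems rely on two lemmas, whose proofs are deferred to Section~\ref{sec:lemmas}.
The first compares two cones radius by radius.
It can be read as a Cameron--Martin inequality and an Anderson inequality for Gaussian measures conditioned on their norm, that is, for the distributions of \citet{Bingham}.

\begin{lemma}
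	\label{lem:shell}
	Let $\gamma_Q$ be a centred Gaussian measure on $\cH$ with positive-definite covariance $Q$.
	Let $\lambda$ be the largest eigenvalue of $Q$, let $u$ be a corresponding unit eigenvector, and let $v \in \cS$ make angle $\alpha$ with the leading eigenspace.
	Then
	\begin{align}
		\gamma_Q^{v,\theta}(\rd t) &\geq \exp\bigl(-\tfrac12 t^2(\norm{v}_Q^2 - \lambda^{-1})\bigr)\,\gamma_Q^{u,\theta}(\rd t), \label{eq:shell_lower}\\
		\gamma_Q^{v,\theta}(\rd t) &\leq \sec(\alpha + \theta)\,\gamma_Q^{u,\theta}(\rd t) \qquad\text{if } \alpha + \theta < \pi/2. \label{eq:shell_upper}
	\end{align}
	For $\gamma$ itself, if $\alpha_\kappa(v) + \theta < \pi/2$, then
	\begin{equation}
		\label{eq:shell_kappa}
		\gamma^{v,\theta}(\rd t) \leq \sec(\alpha_\kappa(v) + \theta)\exp\bigl(-\tfrac12 t^2(q_\kappa(v) - \lambda_1^{-1} - 4\kappa\theta)\bigr)\,\gamma^{\psi_1,\theta}(\rd t).
	\end{equation}
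	Moreover,
	\begin{equation}
		\label{eq:shell_density}
		1 \leq \frac{\gamma^{\psi_1,\theta}(\rd t)}{(2\pi\lambda_1)^{-1/2}e^{-t^2/(2\lambda_1)}F(t\sin\theta)\,\rd t} \leq e^{t^2\theta^2/(2\lambda_1)}\sec\theta .
	\end{equation}
\end{lemma}

The second lemma is uniform in the axis of the cone.
Its part (b) says that the mass of a narrow cone around a dominant point moves out to the largest available radius.

\begin{lemma}
	\label{lem:escape}
	Let $T > 0$ and $\sigma_v^2 \defeq \ip{Cv}{v}$.
	\begin{enumerate}
		\item For $v \in \cS$ and non-increasing $g \colon [0,\infty) \to [0,1]$,
		\[
			\int g\,\rd\gamma^{v,\theta} \leq F(T\tan\theta) + \rho_T(v)\int g\,\rd\gamma^{\psi_1,\theta},
			\qquad \rho_T(v) \defeq \frac{\sqrt{\lambda_1}}{\sigma_v}\,e^{-T^2(\sigma_v^{-2} - \lambda_1^{-1})/2}.
		\]
		The function $\rho_T$ is bounded on $\cS$ and tends to $0$ along weakly null sequences.
		\item If $V$ is a convex perturbation of radius $R > T$, then $F(T\tan\theta)$ and $\sup_{v \in \cS}\mu_V^{v,\theta}((0,T])$ are both $o\bigl(\mu_V(K(\psi_1,\theta))\bigr)$ as $\theta \to 0$.
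	\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:shell}, a direction $v$ costs about $\frac12 t^2\norm{v}_C^2$ at radius $t$.
For the ACG measure the relevant radius diverges as $\theta \to 0$, so every difference in cost becomes infinite.
The simplest remedy is to stop the radius from diverging.

\begin{proposition}
	\label{prop:truncated}
	Let $0 < R < \infty$.
	The radial projection of $\gamma(\,\cdot \mid B_R)$ realises $\frac12 R^2\norm{\cdot}_C^2$.
\end{proposition}

\begin{proof}
	Let $V$ be zero on $B_R$ and $+\infty$ elsewhere, and put $M(\theta) \defeq e^{R^2/(2\lambda_1)}\nu_V(\scap{\psi_1}{\theta})$.
	Integrating \eqref{eq:shell_lower} over $(0,R)$ gives \ref{R1}.

	For \ref{R2}, let $v_j \rightharpoonup v$ and $\theta_j \to 0$.
	If $v = 0$, apply Lemma~\ref{lem:escape} with $g = 1_{[0,R)}$ and $T = R/2$.
	Otherwise take $\kappa$ with $P_\kappa v \neq 0$.
	Since $P_\kappa$ and $G_\kappa$ have finite rank, $\cos\alpha_\kappa(v_j) \to \norm{P_\kappa v}$ and $q_\kappa(v_j) \to q_\kappa(v) + \kappa(1 - \norm{v}^2)$.
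	By Lemma~\ref{lem:escape}(b), the normalised profile $\mu_V^{\psi_1,\theta}$ converges weakly to the point mass at $R$.
	Hence \eqref{eq:shell_kappa} yields
	\[
		\limsup_j \frac{\nu_V(\scap{v_j}{\theta_j})}{M(\theta_j)} \leq \frac{1}{\norm{P_\kappa v}}\exp\Bigl(-\frac{R^2}{2}\bigl(q_\kappa(v) + \kappa(1 - \norm{v}^2)\bigr)\Bigr).
	\]
	Now let $\kappa \to \infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(a) and (b)}

For (b), take $V(x) = \frac12\ip{G_\beta x}{x}$ and note that $\norm{G_\beta} = a$.
Then $\nu_V$ is an ACG measure with leading eigenspace $L_\beta$, so $E(\nu_V) = \cS \cap L_\beta$ by the theorem of \citet{LST}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
	Write $E \defeq E(\nu_V)$.
	The linear lower bound on $V$ shows that $a \geq 0$.
	A convex function that is bounded above on a sphere is bounded above inside it, so for every $\varepsilon > 0$
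	\begin{equation}
		\label{eq:V_bounds}
		-c(1 + \norm{x}) \leq V(x) \leq \tfrac12(a + \varepsilon)\norm{x}^2 + c_\varepsilon .
	\end{equation}
	Convexity then gives
	\begin{equation}
		\label{eq:V_Lip}
		\lvert V(x) - V(y)\rvert \leq c(1 + \norm{x} + \norm{y})\norm{x - y}.
	\end{equation}

	\paragraph{Step 1: Bound the Cameron--Martin norm on $E$.}
	Suppose that $\norm{v}_C^2 > \beta$, and choose $\kappa$ with $q_\kappa(v) > \beta$ and $\alpha_\kappa(v) \leq \pi/4$.
	By \eqref{eq:shell_kappa} and \eqref{eq:V_bounds}, there is $\varepsilon > 0$ such that $\mu_V^{v,\theta}(\rd t) \leq c\,e^{-\varepsilon t^2}\mu_V^{\psi_1,\theta}(\rd t)$ for all small $\theta$.
	Lemma~\ref{lem:escape}(b) now gives $\mu_V(K(v,\theta)) = o(\mu_V(K(\psi_1,\theta)))$, so $v \notin E$.
	The claim for $a = 0$ follows, because $\norm{v}_C^2 > \lambda_1^{-1}$ on $\cS \setminus L$.

	\paragraph{Step 2: Reduce cone masses to a variational problem.}
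	Put $I \defeq V + \frac12\norm{\cdot}_C^2$ and $f_\theta(t) \defeq \log F(t\sin\theta)$.
	The function $f_\theta$ is concave, non-decreasing, and non-positive, and it tends to $-\infty$ at $0$.
	Let $T_\theta$ maximise $f_\theta(t) - t^2/2$.
	Then $f_\theta(2T_\theta) - f_\theta(T_\theta) \leq \frac32 T_\theta^2$, so \eqref{eq:rapid} forces $T_\theta \to \infty$ as $\theta \to 0$.
	For $v \in \cS \cap H_C$, define
	\[
		\Lambda_\theta(v) \defeq \max_{t > 0}\bigl(f_\theta(t) - I(tv)\bigr),
	\]
	and let $t_* = t_\theta(v)$ be the maximiser.

	At $t_*$, some supergradient $p$ of $f_\theta$ is a subgradient of $t \mapsto I(tv)$.
	By convexity of $V$ and \eqref{eq:V_Lip},
	\[
		t_*/\lambda_1 - c \leq p \leq c(1 + t_*) + t_*\norm{v}_C^2 .
	\]
	Since $T_\theta$ is a supergradient of $f_\theta$ at $T_\theta$, we have $p \geq T_\theta$ if $t_* < T_\theta$, and $p \leq T_\theta$ if $t_* > T_\theta$.
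	Thus, for small $\theta$,
	\begin{equation}
		\label{eq:t_scale}
		r_- T_\theta \leq t_\theta(v) \leq r_+ T_\theta,
	\end{equation}
	where $0 < r_- \leq r_+ < \infty$ depend on $v$ only through an upper bound for $\norm{v}_C$.

	We claim that, for each fixed $v \in \cS \cap H_C$,
	\begin{equation}
		\label{eq:Laplace}
		\log\mu_V(K(v,\theta)) = \Lambda_\theta(v) + o(T_\theta^2).
	\end{equation}
	Fix $0 < \varepsilon < 1/(8\lambda_1)$.
	Combine \eqref{eq:shell_lower}, \eqref{eq:shell_density}, \eqref{eq:V_Lip}, and \eqref{eq:shell_kappa} with $\kappa$ large.
	They show that, for small $\theta$, the density of $\mu_V^{v,\theta}$ lies between the two functions
	\[
		\exp\bigl(f_\theta(t) - I(tv) \pm (c + \varepsilon t^2)\bigr), \qquad t > 0.
	\]
	Strong concavity gives $f_\theta(t) - I(tv) \leq \Lambda_\theta(v) - (t - t_*)^2/(2\lambda_1)$.
	As $t^2 \leq 2t_*^2 + 2(t - t_*)^2$, the upper function has integral at most $c\exp(\Lambda_\theta(v) + 2\varepsilon t_*^2)$.
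	On $[t_*,t_* + 1]$ we have $f_\theta(t) - I(tv) \geq \Lambda_\theta(v) - O(T_\theta)$, so the lower function has integral at least $\exp(\Lambda_\theta(v) - \varepsilon t_*^2 - O(T_\theta))$.
	Since $\varepsilon$ can be taken arbitrarily small, \eqref{eq:Laplace} follows from \eqref{eq:t_scale}.

	\paragraph{Step 3: Compare two dominant points with their midpoint.}
	Let $E_0$ be a countable dense subset of $E$.
	By Step~1, \eqref{eq:t_scale}, and a diagonal argument, there is a sequence $\theta_j \to 0$ along which $t_{\theta_j}(u)/T_{\theta_j}$ has a limit $r(u) \in [r_-,r_+]$ for every $u \in E_0$.
	Here $r_\pm$ do not depend on $u$.
	We abbreviate the index $\theta_j$ to $j$.
	Let $u,v \in E_0$, and put $x \defeq r(u)u$ and $y \defeq r(v)v$.
	We shall prove that
	\begin{equation}
		\label{eq:cone_condition}
		\norm{x - y}_C^2 \leq 8\beta\norm{x - y}^2 .
	\end{equation}
	Put $\bar r \defeq (r(u) + r(v))/2$ and $\delta \defeq \norm{x - y}^2/(4\bar r^2)$.
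	If $\delta \geq \frac12$, then Step~1 gives $\norm{x - y}_C^2 \leq 4\beta\bar r^2 \leq 2\beta\norm{x - y}^2$.
	So assume that $\delta < \frac12$.
	The midpoint $z \defeq (x + y)/2$ satisfies $\bar r^2(1 - \delta) \leq \norm{z}^2 \leq \bar r^2$, and hence $s \defeq \bar r/\norm{z} \in [1,1 + \delta]$.

	Define $x_j \defeq t_j(u)u$, $y_j \defeq t_j(v)v$, $z_j \defeq (x_j + y_j)/2$, and $\bar t_j \defeq (t_j(u) + t_j(v))/2$.
	Then $s_j \defeq \bar t_j/\norm{z_j}$ is at least $1$ and tends to $s$.
	Convexity of $V$ and the parallelogram law give
	\[
		I(z_j) \leq \tfrac12\bigl(I(x_j) + I(y_j)\bigr) - \tfrac18\norm{x - y}_C^2\,T_j^2 + o(T_j^2).
	\]
	By \eqref{eq:V_bounds} and Step~1, $I(2z_j) - I(z_j) \leq (4\beta\bar r^2 + o(1))T_j^2$.
	Convexity along the ray through $z_j$ therefore gives
	\[
		I(s_jz_j) - I(z_j) \leq (s_j - 1)\bigl(I(2z_j) - I(z_j)\bigr) \leq \beta\norm{x - y}^2\,T_j^2 + o(T_j^2).
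	\]
	Let $\hat z \defeq z/\norm{z} \in \cS \cap H_C$.
	Then $\norm{\bar t_j\hat z - s_jz_j}_C = o(T_j)$, so $I(\bar t_j\hat z) = I(s_jz_j) + o(T_j^2)$ by \eqref{eq:V_Lip}.
	Using the concavity of $f_j$, we conclude that
	\[
		\Lambda_j(\hat z) \geq f_j(\bar t_j) - I(\bar t_j\hat z) \geq \tfrac12\bigl(\Lambda_j(u) + \Lambda_j(v)\bigr) + \bigl(\tfrac18\norm{x - y}_C^2 - \beta\norm{x - y}^2 - o(1)\bigr)T_j^2 .
	\]
	Since $u$ and $v$ are dominant, \eqref{eq:Laplace} gives $\Lambda_j(\hat z) \leq \min\{\Lambda_j(u),\Lambda_j(v)\} + o(T_j^2)$.
	This proves \eqref{eq:cone_condition}.

	\paragraph{Step 4: Count dimensions.}
	Inequality \eqref{eq:cone_condition} is a cone condition of the kind used for inertial manifolds \citep{FST}, and we exploit it in the same way.
	Let $N \defeq N(8\beta)$, so that $8\beta\lambda_{N+1} < 1$.
	For $x,y$ in $Y \defeq \{r(u)u \mid u \in E_0\}$,
	\[
		\norm{P_{8\beta}^\perp(x - y)}^2 \leq \lambda_{N+1}\norm{x - y}_C^2 \leq 8\beta\lambda_{N+1}\norm{x - y}^2 .
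	\]
	Hence $P_{8\beta}$ has a Lipschitz inverse on $P_{8\beta}Y$, a bounded subset of an $N$-dimensional space.
	Radial projection is Lipschitz on $Y$, because $r(u) \geq r_-$, and it maps $Y$ onto $E_0$.
	Upper box dimension does not increase under Lipschitz maps or under taking closures, so that of $E$ is at most $N$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:threshold}(c) and~\ref{thm:realisation}}

Both results come from one construction.
On successive shells, $V$ cancels the anisotropy of $\gamma$ in more and more coordinates and puts an approximation of $J$ in its place.
A radial term then makes $V$ convex without favouring any direction.

\begin{proposition}
	\label{prop:construction}
	Let $0 < r_0 < r_1 < \dots \to R \in (0,\infty]$ and $\lambda_1^{-1} \leq \kappa_0 \leq \kappa_1 \leq \dots \to \infty$.
	Let $J$ be a penalty such that
	\begin{equation}
		\label{eq:tail}
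		\lim_{k \to \infty} r_{k+1}\norm{P_{\kappa_k}^\perp v}_C = 0 \quad\text{for every } v \in \dom J .
	\end{equation}
	Then there is a convex perturbation $V \geq 0$ of radius $R$, vanishing on $B_{r_0/2}$, such that $\nu_V$ realises $J$.
	If $r_k = 2^kr_0$, then $V$ can be chosen so that, for an absolute constant $c_*$ and $\norm{x} \geq r_0/2$,
	\begin{equation}
		\label{eq:growth}
		V(x) \leq c_*\norm{x}^2\max\{\kappa_k \mid k \geq 1,\ r_{k-1} \leq 2\norm{x}\}.
	\end{equation}
\end{proposition}

\begin{proof}
	We write $P_k^\perp$, $G_k$, and $\alpha_k$ for $P_{\kappa_k}^\perp$, $G_{\kappa_k}$, and $\alpha_{\kappa_k}$.

	\paragraph{Step 1: Approximate $J$ from below.}
	For a polynomial $p(u) = \ip{Au}{u} + \ip{y}{u} + s$ with $A$ bounded, put $\lvert p\rvert \defeq \norm{A} + \norm{y} + \lvert s\rvert$, so that $p$ is $2\lvert p\rvert$-Lipschitz on $\cS$.
	We construct such polynomials $p_0 = 0, p_1, p_2, \dots$, all at most $J$ on $\cS$, with
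	\begin{equation}
		\label{eq:minorants}
		\sup_i\liminf_j p_i(v_j) \geq J(v) \quad\text{whenever } \cS \ni v_j \rightharpoonup v .
	\end{equation}
	First include all functions $s - b(1 - \ip{u}{u'})$ that lie below $J$ on $\cS$, where $b$ and $s$ are rational and $u'$ belongs to a countable dense subset of $\cS$.
	Since $J$ is non-negative and lower semicontinuous, their supremum is $J$.
	This gives \eqref{eq:minorants} for $v \in \cS$.

	Next, for each $b \in \bN$, include $b\norm{P_\kappa^\perp u}^2 - 1$, with $\kappa$ so large that this function is non-positive on the compact set $\{J \leq b\}$.
	It is less than $b$ on all of $\cS$, and so it lies below $J$.
	Its limit along $v_j$ is at least $b(1 - \norm{v}^2) - 1$.
	This gives \eqref{eq:minorants} for $\norm{v} < 1$.

	In Step~3 we shall fix a non-decreasing sequence $\ell_k \to \infty$ with $0 \leq \ell_k \leq \kappa_kr_0^2$.
	Put
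	\[
		J_k \defeq \max\{p_i \mid i \leq k,\ \lvert p_i\rvert \leq \ell_k\}.
	\]
	Then $0 \leq J_k \leq J$, the function $J_k$ is $2\ell_k$-Lipschitz on $\cS$, and $J_k \geq p_i$ for each fixed $i$ and all large $k$.

	\paragraph{Step 2: Define $V$ and verify convexity.}
	Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
	For $k \geq 1$ and $0 \leq t < R$, let
	\[
		\chi_k(t) \defeq \chi\Bigl(\frac{t - r_{k-1}}{r_k - r_{k-1}}\Bigr) - \chi\Bigl(\frac{t - r_k}{r_{k+1} - r_k}\Bigr), \qquad \bar\kappa(t) \defeq \sum_{k \geq 1}\kappa_k\chi_k(t).
	\]
	On $[r_k,r_{k+1}]$ we have $\chi_k + \chi_{k+1} = 1$, and all the other $\chi_i$ vanish.
	Thus $\bar\kappa$ is non-decreasing, with $\bar\kappa(r_k) = \kappa_k$.
	For $t = \norm{x} < R$, define
	\begin{align*}
		U(x) &\defeq \phi(t) + \tfrac12\sum_{k \geq 1}\chi_k(t)\ip{G_kx}{x},\\
		V(x) &\defeq U(x) + \sum_{k \geq 1}\chi_k(t)\Bigl[\kappa_k\bigl(8\norm{P_{k-1}^\perp x}^2 - t^2\bigr)_+ + J_k(x/t)\Bigr],
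	\end{align*}
	with $\phi$ still to be chosen, and put $U = V = +\infty$ off $B_R$.
	The first term in brackets serves only to suppress directions to which \eqref{eq:shell_upper} does not usefully apply.

	On $B_R$, the function $V$ is the maximum of the smooth functions $\phi(t) + \sum_k\chi_k(t)W_k(x)$, where each $W_k$ ranges over the finitely many choices
	\[
		W_k(x) = \tfrac12\ip{G_kx}{x} + e\,\kappa_k\bigl(8\norm{P_{k-1}^\perp x}^2 - t^2\bigr) + p_i(x/t), \qquad e \in \{0,1\},\ i \leq k,\ \lvert p_i\rvert \leq \ell_k .
	\]
	The function $U$ is one of these.
	Because $\ell_k \leq \kappa_kr_0^2$, we have $\norm{D^mW_k(x)} \leq c\kappa_kt^{2-m}$ for $m = 0,1,2$ and $t \geq r_0$, with $c$ absolute.
	So the Hessian of $\chi_k(t)W_k(x)$ has norm at most $c_k\kappa_k$, where $c_k$ depends only on the radii, and it vanishes unless $r_{k-1} < t < r_{k+1}$.

	Choose a smooth non-decreasing $b \colon [0,R) \to [0,\infty)$ that vanishes on $[0,r_0/2]$ and satisfies $b(r_{k-1}) \geq 2c_k\kappa_k$ for all $k \geq 1$.
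	Put $\phi(t) \defeq \int_0^t sb(s)\,\rd s$.
	The Hessian of $\phi(\norm{x})$ has eigenvalues $b(t)$ and $b(t) + tb'(t)$, and at most two indices $k$ contribute at any point.
	Hence each of the smooth functions above is convex.
	The maximum is locally finite, so $U$ and $V$ are convex perturbations of radius $R$.
	They satisfy $0 \leq U \leq V$ and vanish on $B_{r_0/2}$, and $U$ does not depend on $(\ell_k)$.

	If $r_k = 2^kr_0$, then by scaling all the $c_k$ may be taken equal to one absolute constant $c$, and we may choose $b(t) = 2c\bar\kappa(2t)$.
	Then $V(x) \leq (c + 9)\bar\kappa(2t)t^2$, which gives \eqref{eq:growth}.

	\paragraph{Step 3: Analyse the reference measure $\mu_U$.}
	Put $M(\theta) \defeq \mu_U(K(\psi_1,\theta))$ and $\pi_\theta \defeq \mu_U^{\psi_1,\theta}/M(\theta)$.
	By Lemma~\ref{lem:escape}(b), $\pi_\theta((0,r_n]) \to 0$ for each $n$.
	Choose $0 = k_0 < k_1 < \dots$ such that $\mu_U(\norm{x} \geq r_{k_m}) \leq M(\frac{1}{m+1})/m$ for $m \geq 1$, and set
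	\[
		\ell_k \defeq \min\{\kappa_kr_0^2,\sqrt m\} \quad\text{for } k_{m-1} < k \leq k_m .
	\]
	Then, for $\frac{1}{m+1} < \theta \leq \frac1m$,
	\begin{equation}
		\label{eq:slow}
		\pi_\theta([r_{k_m},R)) \leq 1/m \quad\text{and}\quad \ell_k\theta \leq m^{-1/2} \text{ for all } k \leq k_m .
	\end{equation}

	Next we show that, as measures on $[r_k,r_{k+1})$ with $k \geq 1$,
	\begin{equation}
		\label{eq:U_compare}
		\exp\bigl(-\tfrac12 r_{k+1}^2\norm{P_k^\perp v}_C^2\bigr)\,\pi_\theta \leq \frac{\mu_U^{v,\theta}}{M(\theta)} \leq \sec(\alpha_k(v) + \theta)\,\pi_\theta,
	\end{equation}
	where the upper bound requires $\alpha_k(v) + \theta < \pi/2$.
	Freeze the coefficients $\chi_k$ and $\chi_{k+1}$ in $U$ at their values at some $t_0$ in this interval.
	Then $\mu_U$ becomes a radial function times a centred Gaussian measure whose inverse covariance has eigenvalues
	\[
		\bar\kappa(t_0) + \chi_k(t_0)(\lambda_n^{-1} - \kappa_k)_+ + \chi_{k+1}(t_0)(\lambda_n^{-1} - \kappa_{k+1})_+ .
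	\]
	The excess over $\bar\kappa(t_0)$ is zero for $n \leq N(\kappa_k)$ and at most $\lambda_n^{-1}$ for all $n$.
	So \eqref{eq:shell_lower} and \eqref{eq:shell_upper} give both comparisons for the frozen measure.
	On a short interval of radii around $t_0$, freezing changes the density by a factor uniformly close to $1$.
	Partitioning $[r_k,r_{k+1})$ ever more finely proves \eqref{eq:U_compare}.

	It remains to verify \ref{R1} and \ref{R2}, with normalising function $M(\theta)/\mu_V(\cH)$.

	\paragraph{Step 4: Prove \ref{R1}.}
	Let $v \in \dom J$, and take $n \geq 1$ with $\norm{P_{n-1}^\perp v} \leq \frac16$.
	Let $\frac{1}{m+1} < \theta \leq \frac1m \leq \frac16$.
	If $x \in K(v,\theta)$ and $r_n \leq \norm{x} < r_{k_m}$, then only indices $n \leq k \leq k_m$ contribute to $V(x) - U(x)$, and for these $\norm{P_{k-1}^\perp x} \leq \norm{x}/3$.
	Hence $V(x) - U(x) \leq J(v) + 2m^{-1/2}$ by \eqref{eq:slow}, and \eqref{eq:U_compare} gives
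	\[
		\frac{\mu_V(K(v,\theta))}{M(\theta)} \geq \exp\Bigl(-J(v) - \frac{2}{\sqrt m} - \frac12\sup_{k \geq n}r_{k+1}^2\norm{P_k^\perp v}_C^2\Bigr)\,\pi_\theta([r_n,r_{k_m})).
	\]
	The last factor tends to $1$ as $\theta \to 0$.
	Letting $\theta \to 0$ and then $n \to \infty$, we obtain \ref{R1} from \eqref{eq:tail}.

	\paragraph{Step 5: Prove \ref{R2}.}
	Let $v_j \rightharpoonup v$ and $\pi/12 > \theta_j \to 0$.
	Fix $i$, and take any $n \geq 1$ with $J_n \geq p_i$.
	We split $K(v_j,\theta_j)$ into three parts according to the radius $t = \norm{x}$.
	The part with $t < r_n$ has $\mu_V$-mass $o(M(\theta_j))$, by $V \geq U$ and Lemma~\ref{lem:escape}(b).

	The second part consists of the shells $r_k \leq t < r_{k+1}$ with $k \geq n$ and $\alpha_k(v_j) > \pi/4$.
	There $\norm{P_{k-1}^\perp x} \geq \norm{P_k^\perp x} \geq t/2$, and so $e^{-V(x)} \leq g(t) \defeq \exp(-\phi(t) - \bar\kappa(t)t^2)$.
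	Extended by zero to $[R,\infty)$, the function $g$ is non-increasing.
	Also $g(t) \leq e^{-\bar\kappa(t)t^2/2}e^{-U(x)}$ throughout $B_R$.
	By Lemma~\ref{lem:escape} with $T = r_0$, the second part has mass at most
	\[
		F(r_0\tan\theta_j) + cM(\theta_j)\int e^{-\bar\kappa(t)t^2/2}\,\pi_{\theta_j}(\rd t) = o(M(\theta_j)),
	\]
	because $\bar\kappa(t) \to \infty$ as $t \uparrow R$.

	On the remaining shells, $\alpha_k(v_j) \leq \min\{\alpha_n(v_j),\pi/4\}$ and $V \geq U + p_i(v_j) - 2\lvert p_i\rvert\theta_j$.
	Applying \eqref{eq:U_compare} there and adding the three parts,
	\[
		\limsup_j\frac{\mu_V(K(v_j,\theta_j))}{M(\theta_j)} \leq \exp\Bigl(-\liminf_j p_i(v_j)\Bigr)\limsup_j\sec\bigl(\min\{\alpha_n(v_j),\pi/4\}\bigr).
	\]
	The last factor is at most $\sqrt2$, and it tends to $1$ as $n \to \infty$ if $v \in \cS$.
	Optimising over $i$ and using \eqref{eq:minorants} proves \ref{R2}, both for $v \in \cS$ and for $\norm{v} < 1$.
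\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
	Choose $r_0$ so that $\omega \geq c_*/\lambda_1$ on $[r_0/4,\infty)$.
	Put $r_k \defeq 2^kr_0$ and $\kappa_k \defeq c_*^{-1}\inf\{\omega(t) \mid t \geq 2^{k-2}r_0\}$.
	Condition \eqref{eq:tail} holds for every finitely supported $v$, and \eqref{eq:growth} is the required bound.
	The penalty $J(v) \defeq \max\{n \mid \ip{v}{\psi_n} \neq 0\}$, read as $+\infty$ if $v$ is not finitely supported, has dense domain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realisation}]
	If $R < \infty$, then \eqref{eq:tail} holds for all $v \in H_C$, whatever the two sequences.
	This gives (a).
	For (b), cover $\dom J$ by an increasing sequence of compact sets $D_k \subset H_C$.
	Choose $\kappa_k$ so that $\norm{P_{\kappa_k}^\perp v}_C \leq 4^{-k}$ on $D_k$, and take $r_k \defeq 2^kr_0$ with $\gamma(B_{r_0/2}) \geq (1 + \varepsilon)^{-1}$.
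	Then \eqref{eq:tail} holds.
	Moreover, $0 < e^{-V}/\mu_V(\cH) \leq 1 + \varepsilon$, and these bounds pass to the projections.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Tikhonov}}

\begin{proof}
	The function $J_w$ is a penalty, and (a) clearly implies (b).
	Let $X$ be the Hilbert space with norm $\norm{x}_w^2 \defeq \sum_nw_n\ip{x}{\psi_n}^2$, so that $\dom J_w = \cS \cap X$.
	This space embeds in $H_C$ if $\liminf_nw_n\lambda_n > 0$, and it does so compactly if $w_n\lambda_n \to \infty$.
	Hence (c) implies (a) by Theorem~\ref{thm:realisation}.

	Now assume (b), and write $\nu \defeq \nu_V$.
	We shall find cones in which the coordinate along $\psi_n$ has large variance, and compare this with the upper bound that convexity imposes.

	\paragraph{Step 1: Make the cap masses uniformly comparable.}
	For $u \in \cS$ and $s \in \bR$, the set $\{x \mid \ip{x}{u}^2 = s^2\norm{x}^2\}$ is $\gamma$-null, because its defining equation has degree exactly two in some coordinate.
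	Hence cap masses are continuous in the centre and in the radius.
	The sets
	\[
		\Bigl\{u \in \cS \cap X \Bigm| k^{-1} \leq \frac{\nu(\scap{u}{\theta})}{\nu(\scap{\psi_1}{\theta})} \leq k \text{ for all } \theta\Bigr\}, \qquad k \in \bN,
	\]
	are therefore closed in the complete metric space $(\cS \cap X,\norm{\cdot}_w)$, and by (b) they cover it.
	By Baire's theorem one of them has an interior point $v$, which we may take to be finitely supported.
	Thus there are $\delta > 0$ and $\Gamma \geq 1$ such that
	\begin{equation}
		\label{eq:Baire}
		\Gamma^{-1} \leq \frac{\nu(\scap{u}{\theta})}{\nu(\scap{v}{\theta})} \leq \Gamma \quad\text{for all } \theta \text{ and all } u \in \cS \text{ with } \norm{u - v}_w < \delta .
	\end{equation}
	Put $h \defeq \delta/(4\sqrt{w_n})$ and $v_s \defeq v\cos s + \psi_n\sin s$.
	For large $n$ we have $\psi_n \perp v$, and \eqref{eq:Baire} applies to $u = v_s$ whenever $\lvert s\rvert \leq 2h$.

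	\paragraph{Step 2: Choose the radius.}
	For $u \in \cS$, let $d_s(u) \defeq \norm{u - v_s}^2$, and put $m(\sigma) \defeq \nu(d_0 < \sigma)$ and $\eta \defeq h^2/2$.
	Let $\sigma$ be the largest positive integer multiple of $\eta$ with
	\[
		m(\sigma) \geq 4\Gamma^2m(\sigma - \eta).
	\]
	It exists because $m(0) = 0$ and $m = 1$ on $(4,\infty)$.
	By maximality, $m(\sigma + 5\eta) \leq (4\Gamma^2)^5m(\sigma)$.
	Since $\log m$ is uniformly continuous on $[\sigma_0,\infty)$ for each $\sigma_0 > 0$, we have $\sigma \to 0$ as $n \to \infty$.

	\paragraph{Step 3: Show that the mass spreads along $\psi_n$.}
	Let
	\[
		A_\pm \defeq \{d_{\pm h} < \sigma\} \setminus \bigl(\{d_0 < \sigma - \eta\} \cup \{d_{\pm2h} < \sigma - \eta\}\bigr).
	\]
	By \eqref{eq:Baire} and Step~2, for large $n$,
	\[
		\nu(A_\pm) \geq \frac{m(\sigma)}{\Gamma} - 2\Gamma m(\sigma - \eta) \geq \frac{m(\sigma)}{2\Gamma} \geq p\,m(\sigma + 5\eta), \qquad p \defeq \frac{1}{2\Gamma(4\Gamma^2)^5}.
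	\]
	The identity $v_0 + v_{2h} = 2v_h\cos h$ shows that, on $A_+$,
	\[
		d_0 = 4(1 - \cos h) + 2d_h\cos h - d_{2h} < 4\eta + 2\sigma - (\sigma - \eta) = \sigma + 5\eta .
	\]
	In particular, $\ip{u}{v} \to 1$ uniformly on $A_+$ as $n \to \infty$.
	On $A_+$ we also have
	\[
		\tfrac12h^2 > d_h(u) - d_0(u) = 2\ip{u}{v}(1 - \cos h) - 2\ip{u}{\psi_n}\sin h,
	\]
	so $\ip{u}{\psi_n} > h/5$ for large $n$.
	Likewise, $d_0 < \sigma + 5\eta$ and $\ip{u}{\psi_n} < -h/5$ on $A_-$.

	\paragraph{Step 4: Compare variances.}
	Let $K_n$ be the convex cone over $\{d_0 < \sigma + 5\eta\}$, and let $\mathbb{P}_n$ be $\mu_V$ conditioned on $K_n$.
	Fix $0 < T < R$.
	As $v$ is dominant, Lemma~\ref{lem:escape}(b) gives $\mathbb{P}_n(\norm{x} \leq T) \to 0$.
	By Step~3, for large $n$ each of the events $\pm\ip{x}{\psi_n} > Th/5$ has probability at least $p/2$.
	Hence
	\[
		\operatorname{Var}_{\mathbb{P}_n}\ip{x}{\psi_n} \geq \frac{p}{2}\Bigl(\frac{Th}{5}\Bigr)^2 = \frac{p\delta^2T^2}{800\,w_n}.
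	\]
	On the other hand, reweighting a finite-dimensional Gaussian measure by a log-concave function does not increase the variance of any linear functional \citep[Theorem~5.1]{BL}.
	Apply this to $f \circ P_\kappa$, where $f \defeq 1_{K_n}e^{-V}$, and let $\kappa \to \infty$.
	Since $f$ is continuous $\gamma$-almost everywhere and $f(P_\kappa x) \leq e^{c(1 + \norm{x})}$, dominated convergence gives $\operatorname{Var}_{\mathbb{P}_n}\ip{x}{\psi_n} \leq \lambda_n$.
	Thus $\liminf_nw_n\lambda_n \geq p\delta^2T^2/800$ for every $T < R$.
	As $p$ and $\delta$ do not depend on $T$, this is (c).
\end{proof}

\subsection{Proofs of the cone estimates}
\label{sec:lemmas}

The proof of \eqref{eq:shell_lower} adapts to rotations the classical argument by symmetry and Jensen's inequality for translated balls \citep[see][Lemma~3.5]{LST}.
For \eqref{eq:shell_kappa} we alter the Gaussian density in finitely many coordinates before applying Anderson's inequality, a device used in linear spaces by \citet{DLSV} and \citet{KW}.

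\begin{proof}[Proof of Lemma~\ref{lem:shell}]
	The measure $\gamma_Q$ is invariant under orthogonal maps of its leading eigenspace, so we may assume that $\ip{u}{v} = \cos\alpha \geq 0$.
	In the next two paragraphs, subscripts denote coordinates in an eigenbasis of $Q$ whose first vector is $u$.

	To prove \eqref{eq:shell_lower}, suppose first that $v \neq u$ involves only the first $n$ coordinates.
	Write $v = u\cos\alpha + e\sin\alpha$ with $e \perp u$ a unit vector, and let $O$ be the rotation of the $(u,e)$-plane that takes $u$ to $v$.
	Let $A = \operatorname{diag}(a_i) \geq 0$ equal $Q^{-1} - \lambda^{-1}$ on the first $n$ coordinates and zero on the others, so that $Au = 0$.
	A change of variables in $\bR^n$ gives $\gamma_Q(OD) = \int_De^{-\Delta/2}\,\rd\gamma_Q$ for Borel $D \subseteq \cH$, where
	\[
		\Delta(x) = \ip{AOx}{Ox} - \ip{Ax}{x} = 2\xi\ip{Ae}{x} + \xi^2\ip{Ae}{e}, \qquad \xi \defeq x_1\sin\alpha - (1 - \cos\alpha)\ip{x}{e}.
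	\]
	The average of $\Delta$ over all sign changes of $x_2,\dots,x_n$ is
	\[
		-2(1 - \cos\alpha)\sum_ia_ie_i^2x_i^2 + \Bigl(x_1^2\sin^2\alpha + (1 - \cos\alpha)^2\sum_ie_i^2x_i^2\Bigr)\ip{Ae}{e}.
	\]
	Since $1 - \cos\alpha \leq \sin\alpha$, this is at most $\norm{x}^2\ip{Av}{v} = \norm{x}^2(\norm{v}_Q^2 - \lambda^{-1})$.
	The sign changes preserve $\gamma_Q$, the norm, and $K(u,\theta)$, so Jensen's inequality gives \eqref{eq:shell_lower}.

	This argument used only that $\ip{u}{v} \geq 0$.
	For general $v$ with $\norm{v}_Q < \infty$, it therefore applies to the normalised truncations $v^{(n)}$ of $v$.
	These satisfy $\norm{v^{(n)}}_Q \to \norm{v}_Q$, and $K(v^{(n)},\theta') \subseteq K(v,\theta)$ for fixed $\theta' < \theta$ and large $n$.
	Let $n \to \infty$ and then $\theta' \uparrow \theta$.
	If $\norm{v}_Q = \infty$, there is nothing to prove.

	To prove \eqref{eq:shell_upper}, write $x = \tau u + z$, where $\tau \sim \mathcal{N}(0,\lambda)$ is independent of $z \perp u$.
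	Let $\gamma'$ be the law of $z$, and put $\tilde\gamma(\rd z) \defeq e^{\norm{z}^2/(2\lambda)}\gamma'(\rd z)$.
	On $K(v,\theta)$ we have $\tau \geq \norm{x}\cos(\alpha + \theta) > 0$.
	Substituting $\tau = (t^2 - \norm{z}^2)^{1/2}$ for fixed $z$ gives
	\begin{equation}
		\label{eq:profile}
		\frac{\gamma_Q^{v,\theta}(\rd t)}{\rd t} = \frac{e^{-t^2/(2\lambda)}}{\sqrt{2\pi\lambda}}\int_{\{\norm{z} < t,\ \tau u + z \in K(v,\theta)\}}\frac{t}{\tau}\,\tilde\gamma(\rd z).
	\end{equation}
	Points of $K(v,\theta)$ of norm $t$ lie within distance $t\sin\theta$ of $tv\cos\theta$.
	So the domain of integration is contained in an open ball of radius $t\sin\theta$, and for $v = u$ it is exactly the centred ball.
	The measure $\tilde\gamma$ obeys Anderson's inequality, being the increasing limit as $s \uparrow \lambda^{-1}$ of the measures $e^{s\norm{z}^2/2}\gamma'(\rd z)$, each a multiple of a centred Gaussian measure.
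	As $1 \leq t/\tau \leq \sec(\alpha + \theta)$, this proves \eqref{eq:shell_upper}.
	Taking $Q = C$ and $v = u = \psi_1$ in \eqref{eq:profile} gives \eqref{eq:shell_density}.

	Finally, let $\gamma_Q \propto e^{-\ip{G_\kappa x}{x}/2}\gamma$.
	At radius $t$, the density $\rd\gamma/\rd\gamma_Q$ is proportional to $\exp(\frac12t^2(\kappa - q_\kappa(x/t)))$.
	The function $q_\kappa$ is $2\kappa$-Lipschitz on $\cS$, and $q_\kappa(\psi_1) = \lambda_1^{-1}$.
	Hence \eqref{eq:shell_kappa} follows from \eqref{eq:shell_upper} for this $Q$.
\end{proof}

The argument for Lemma~\ref{lem:escape} is that of Steps~1 and~3 in the proof of the main theorem of \citet{LST}, with a radial weight added.

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
	For $x \sim \gamma$, put $\tau \defeq \ip{x}{v} \sim \mathcal{N}(0,\sigma_v^2)$ and $z \defeq x - \tau v$.
	Given $\tau$, the vector $z$ is Gaussian with covariance $C - \sigma_v^{-2}\,Cv \otimes Cv$.
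	By interlacing for rank-one perturbations, the $n$th eigenvalue of this operator is at least $\lambda_{n+1}$.
	Anderson's inequality then gives $\mathbb{P}(\norm{z} < r \mid \tau) \leq F(r)$, with equality for $v = \psi_1$.

	For $\tau > 0$, the quantity $g(\norm{x})1_{\{\norm{z} < \tau\tan\theta\}}$ is non-increasing in $\norm{z}$.
	Its conditional expectation given $\tau$ is therefore at most the corresponding one for $v = \psi_1$.
	For $\tau \leq T$, that is at most $F(T\tan\theta)$.
	For $\tau > T$, the ratio of the $\mathcal{N}(0,\sigma_v^2)$ density to the $\mathcal{N}(0,\lambda_1)$ density is at most $\rho_T(v)$.
	This proves the inequality in (a).
	Also, $\rho_T(v)$ is a continuous function of $\sigma_v \in (0,\sqrt{\lambda_1}]$ that tends to $0$ with $\sigma_v$, and $\sigma_v \to 0$ along weakly null sequences because $C$ is compact.

	For (b), the function $e^{-V}$ is bounded on bounded sets, and $\norm{x} \leq T$ implies $\tau \leq T$.
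	Hence $\mu_V^{v,\theta}((0,T]) \leq cF(T\tan\theta)$ uniformly in $v$.
	Choose $T < T' < T'' < R$.
	By continuity, $V$ is bounded on a neighbourhood of the compact segment $[T',T'']\psi_1$.
	Restricting to $\tau \in [T',T'']$ and $\norm{z} < T'\tan\theta$ gives $F(T'\tan\theta) \leq c\,\mu_V(K(\psi_1,\theta))$ for small $\theta$.
	Now apply \eqref{eq:rapid}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Because \ref{R2} allows the centre to move, the priors constructed above have strong MAP estimators as well as weak ones.

\begin{corollary}
	\label{cor:MAP}
	Let $\nu$ realise a penalty $J$, and let $\Phi \colon \cS \to \bR$ be continuous and bounded below.
	Then the strong modes of $\nu^\Phi$, its weak modes, and the minimisers of $\Phi + J$ form one and the same non-empty set.
\end{corollary}

\begin{proof}
	The function $\Phi + J$ has compact sublevel sets, so it attains its minimum $m$.
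	Put $\mathcal{R}(v,\theta) \defeq M(\theta)^{-1}\int_{\scap{v}{\theta}}e^{-\Phi}\,\rd\nu$.
	For fixed $v$, this tends to $e^{-\Phi(v) - J(v)}$, which identifies the weak modes.
	If $\theta_j \to 0$ and $v_j \rightharpoonup v$, then \ref{R2} gives $\limsup_j\mathcal{R}(v_j,\theta_j) \leq e^{-m}$.
	Here we use the continuity of $\Phi$ if $v \in \cS$, and its lower bound otherwise.
	Every sequence in $\cS$ has a weakly convergent subsequence, so $\sup_v\mathcal{R}(v,\theta) \to e^{-m}$.
	This identifies the strong modes.
\end{proof}

Proposition~\ref{prop:truncated} thus gives a simple modification of the ACG prior: reject Gaussian draws of norm at least $R$, and normalise the rest.
This changes the prior by at most $\gamma(\norm{x} \geq R)$ in total variation.
For $\Phi$ as in Corollary~\ref{cor:MAP}, the MAP estimators become the minimisers of $\Phi + \frac12R^2\norm{\cdot}_C^2$ over $\cS \cap H_C$.
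The rejection radius acts as the regularisation parameter, and the constrained problem found by \citet{LST} corresponds to $R = \infty$.

By Theorem~\ref{thm:Tikhonov}, no finite convex $V$ can take the place of this rejection step.
For example, if $\lambda_n \asymp n^{-2}$, as for Brownian motion in $L^2(0,1)$, then the Sobolev-type penalty with $w_n = n^{2s}$, $s > 0$, is attainable with infinite radius exactly when $s > 1$, and with finite radius exactly when $s \geq 1$.
Log-concavity before projection does not, however, prevent highly irregular penalties.
Theorem~\ref{thm:threshold}(c) applies to the sparsity penalty $J(v) = \sum_nw_n1_{\{\ip{v}{\psi_n} \neq 0\}}$ whenever $0 < w_n \to \infty$.

Finally, consider the two hypotheses on $\Phi$ in Corollary~4.4 of \citet{LST}, which describes the MAP estimators of $\nu_0^\Phi$.
Theorem~\ref{thm:realisation}(b) shows that continuity cannot be weakened to measurability, even for a positive density bounded by $1 + \varepsilon$.
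The lower bound, about which those authors ask, is needed for a more elementary reason.
Take $\frac12 > \theta_n \to 0$ with $\nu_0(\scap{\psi_1}{\theta_n}) \leq 4^{-n}$, and continuous $f_n \geq 0$ supported in $\scap{\psi_n}{\theta_n}$ with $\int f_n\,\rd\nu_0 = 2^{-n}$.
Then $\Phi \defeq -\log(1 + \sum_nf_n)$ is continuous, since the sum is locally finite.
Caps of radius $\theta_n$ about any fixed point have posterior mass $O(4^{-n})$, while the cap about $\psi_n$ has mass at least $2^{-n-1}$.
Hence there is no strong MAP estimator.

\section{Future work}
\label{sec:future}

We do not know the best constant in place of $8$ in Theorem~\ref{thm:threshold}(a).
The hypotheses of Theorem~\ref{thm:realisation} have been shown to be necessary only for diagonal quadratic penalties, and a description of all the penalties realised by some $\nu_V$ remains open.
It would also be useful to know whether the growth threshold survives without convexity, which our proof of the dimension bound uses throughout.

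\end{document}
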